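# Upper limits are easy and lower limits are hard in semi-supervised case-control logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unlabeled covariates identify the intercept and the case proportion $p$ in case-control logistic regression, and Quan, Lin, Chen and Yu (2024) estimate both by maximizing a non-concave likelihood. We ask how much of the information in this likelihood can be used in polynomial time when the disease is rare. The answer is one-sided. For every bounded covariate distribution, we compute in polynomial time an upper confidence limit for $p$ with essentially the guarantee of the likelihood ratio limit. For lower limits this is impossible, assuming the subexponential hardness of learning parity with noise. With $n$ cases and $n$ controls, put $\nu=\min(n,1/p)$. We construct correctly specified models in which the likelihood determines the intercept and $\log p$ to within $\nu^{-1/2+\varepsilon}$, while every valid polynomial-time lower limit for $p$ is trivial. Excluding a value below $p$ in polynomial time can require a log-likelihood ratio of order $\nu^{1/2}$, and our algorithm attains this exponent.

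*Some key words:* Case-control study; Computational lower bound; Confidence limit; Learning parity with noise; Rare disease; Semi-supervised inference.

## 1 Introduction

The logistic model for a binary response $Y$ and covariates $X\in\mathbb R^d$ is
$$\mathsf P(Y=1\mid X=x)=\frac{\exp(\alpha+\beta^\top x)}{1+\exp(\alpha+\beta^\top x)}.$$
When the case proportion $p=\mathsf P(Y=1)$ is small, cases and controls are usually sampled separately. Such data determine $\beta$, but neither $\alpha$ nor $p$ (Prentice and Pyke, 1979).

An unlabeled sample removes this defect when $\beta\neq0$. Quan et al. (2024) study the resulting maximum likelihood estimator (MLE) and its semiparametric efficiency. The model is equivalent to the exponential tilt mixture model of Qin (1999), developed further by Zhang and Tan (2020) and Tian et al. (2023). Shi et al. (2024) replace the unlabeled sample by summary statistics. The limit theory in these papers fixes the population. The likelihood is not concave, and Quan et al. suggest restarting their algorithm to find its global maximum.

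For a very rare disease the controls resemble the unlabeled subjects, and the problem approaches learning from positive and unlabeled data. Without a model, such data give only an upper confidence limit for $p$ (Blanchard et al., 2010). The logistic form restores identification, although fragilely (Ward et al., 2009). For known $p$, du Plessis et al. (2015) give a convex criterion, and Song et al. (2020) compare convex and likelihood methods. The closest computational lower bound is that of Diakonikolas et al. (2023). They show that statistical query algorithms lose quadratically in the accuracy when learning a halfspace of small mass from noisy labels. Azar and Nadler (2024) give low-degree bounds for sparse semi-supervised classification. Neither result concerns confidence limits or an unknown case proportion.

In this paper we show that the asymmetry of the model-free problem survives in the logistic model as a computational one. Let $D(\pi)$ be the evidence against a hypothesized case proportion $\pi$, measured on the scale of a log-likelihood ratio. Up to logarithmic factors, the following amounts of evidence suffice to exclude $\pi$.

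| Hypothesized value | Likelihood ratio | Polynomial time |
|---|---|---|
| $\pi\ge(1+\delta)p$ | $d$ | $d$ |
| $\pi\le p/(1+\delta)$ | $d$ | $d\sqrt{\min(n,1/p)}$ |

Under a standard cryptographic assumption, the square root cannot be replaced by a smaller power, even at the price of any polynomial in $d$. Thus there are populations in which $p$ can be estimated consistently in polynomial time, and has a short confidence interval, but no such interval can be computed. To our knowledge, both the algorithmic guarantee and the lower bound are new.

Several ingredients are borrowed. Our pilot estimator uses the convex criterion above, and our reweighted iteration is in the spirit of Chen et al. (2020). The lower bound hides a small halfspace, as Diakonikolas et al. do, and expands a planted distribution in parities, as in Feldman et al. (2018). It uses the Vandermonde map of Jain et al. (2024) and a block encoding described by Bangachev et al. (2024).

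Section 2 gives the notation, Section 3 the results, and Section 4 the hard populations. Section 5 contains remarks. The proofs are in the Appendix.

## 2 Notation and data structure

Write $\sigma(u)=e^u/(1+e^u)$, $\psi(u)=\log(1+e^u)$ and $\bar a=1-a$. For $\theta=(\alpha,\beta^\top)^\top$, put $\eta_\theta(x)=\alpha+\beta^\top x$ and $\phi_\theta=\sigma(\eta_\theta)$. We drop the subscript at the true value $\theta_0$, and write $Gf$ for $\int f\,dG$.

Let $F$ be the unknown law of $X$, so that $p=F\phi$, and let $r=\phi/p$. The case and control laws are
$$dF_1=r\,dF,\qquad dF_0=(\bar\phi/\bar p)\,dF.$$
We observe independent samples of sizes $n,n,m$ from $F_1,F_0,F$, with empirical laws $\mathbb F_1,\mathbb F_0,\mathbb F$. Two conditions are imposed, with $B\ge1$ known.

*C1.* $\|X\|_1\le B$ almost surely, and $\theta_0\in\Theta=[-B,B]^{d+1}$.

*C2.* $p\in\Pi=[n/m,1/2]$.

Condition C2 says that the unlabeled sample is expected to contain at least $n$ cases. Fix a resolution $\delta\in(0,1]$ and put
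$$L=2B^2+\log m+1/\delta,\qquad t=L^{C_0}d,\qquad \nu=\min(n,1/p),$$
where $C_0$ is a sufficiently large absolute constant. The letters $c,C$ denote positive absolute constants. Polynomial time means time polynomial in $m,d,L$.

## 3 Main results

### 3.1 Identifiability in finite samples

For nonnegative functions let $h(f,g)=nF(\sqrt f-\sqrt g)^2$. Define
$$D(\theta,\pi)=h\Big(\frac{\phi_\theta}{\pi},\frac\phi p\Big)+h\Big(\frac{\bar\phi_\theta}{\bar\pi},\frac{\bar\phi}{\bar p}\Big),\qquad D(\pi)=\min_{\theta\in\Theta}D(\theta,\pi).$$
By the triangle inequality, the population $(\theta,F)$ has a case proportion $p'$ with $n(\sqrt{p'/\pi}-1)^2\le D(\theta,\pi)$. Its data law is within squared Hellinger distance $4D(\theta,\pi)$ of the true one. Hence, when $D(\pi)$ is close to zero, no method can separate the truth from a case proportion very close to $\pi$.

### 3.2 Maximum likelihood inference

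Put $T_{\theta,\pi}=n\phi_\theta/\pi+n\bar\phi_\theta/\bar\pi+m$. The MLE of Quan et al. gives mass $1/T_{\theta,\pi}(x_i)$ to each observation, where $\pi$ is the fitted case proportion. Substitution in their log-likelihood gives
$$\Lambda(\theta,\pi)=\sum_{\rm cases}\log\frac{\phi_\theta(x_i)}\pi+\sum_{\rm controls}\log\frac{\bar\phi_\theta(x_i)}{\bar\pi}-\sum_{\rm all}\log T_{\theta,\pi}(x_i).$$
Maximizing $\Lambda$ yields the same MLE (Zhang and Tan, 2020). We work on $\Theta\times\Pi$ and use the likelihood ratio region $\mathcal R=\{\Lambda\ge\max\Lambda-t\}$ as a benchmark.

**Theorem 1.** (Likelihood ratio region) *Under C1 and C2, with probability at least $1-1/m$,*
$$\Lambda(\theta_0,p)-\Lambda(\theta,\pi)\ge cD(\theta,\pi)-t\quad\text{for all }(\theta,\pi)\in\Theta\times\Pi.$$
*On this event $(\theta_0,p)\in\mathcal R$, and $D(\theta,\pi)\le2t/c$ throughout $\mathcal R$.*

### 3.3 The algorithm

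We now test a value $\pi\in\Pi$ without maximizing $\Lambda$. Let $\Pi_m=\Pi\cap m^{-2}\mathbb Z$ and $\Gamma=4Bm$.

**Algorithm 1.** Perform Steps 1–4 for every $s\in\Pi_m$. Accept $\pi$ if no step rejects.

*Step 1 (pilot).* Find $\tilde\theta\in\Theta$ that minimizes, to within 1, the convex function
$$Q_s(\theta)=\frac ns\mathbb F\psi(\eta_\theta)-n\mathbb F_1\eta_\theta.$$
Put $\tilde\phi=\phi_{\tilde\theta}$, $\tilde r=\tilde\phi/s$ and $g=\min(\pi\tilde r,1)$.

*Step 2 (risks are at most one).* With $u=\{1-(\pi\tilde r)^{-1/2}\}_+$, reject if
$$n\mathbb F_1u-\frac n\pi\mathbb F(u+u^2/8)>t.$$

*Step 3 (logistic shape).* For $\vartheta\in\Theta$, put $g_\vartheta=(g+\phi_\vartheta)/2$ and $\lambda_\vartheta=\sigma^{-1}(g_\vartheta)$. Define the convex function
$$R_\vartheta(\theta)=\frac n\pi\mathbb F\big[\bar g_\vartheta\{\psi(\eta_\theta)-\psi(\lambda_\vartheta)\}\big]-n\mathbb F_1\big[\bar g_\vartheta(\eta_\theta-\lambda_\vartheta)\big].$$
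Start from $\vartheta=0$. While $R_\vartheta(\vartheta)>t$, replace $\vartheta$ by the projection onto $\Theta$ of
$$\vartheta-\Gamma^{-2}\nabla_\theta R_\vartheta(\theta)\big|_{\theta=\vartheta}.$$
Reject if more than $(d+1)B^2\Gamma^2$ updates occur. Otherwise call the final value $\theta^*$.

*Step 4 (mixture identity).* For each of $u=\tilde\phi-s$ and $u=\phi_{\theta^*}-\pi$, reject if
$$n\big|\mathbb Fu-\pi\mathbb F_1u-\bar\pi\mathbb F_0u\big|>\frac\delta8\,n\mathbb Fu^2+t.$$

The gradients of $Q_s$ and $R_\vartheta$ have Euclidean norm at most $\Gamma$. Projected gradient descent therefore performs Step 1 in polynomial time, and the whole algorithm is polynomial.

### 3.4 Guarantees and the lower bound

**Theorem 2.** (Polynomial-time inference) *Under C1 and C2, with probability at least $1-1/m$, the following hold for all $\pi\in\Pi$.*

*(a) If $|\pi-p|\le m^{-2}$, then $\pi$ is accepted.*

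*(b) If $\pi\ge(1+\delta)p$ and $D(\pi)>L^Cd$, then $\pi$ is rejected.*

*(c) If $\pi\le p/(1+\delta)$ and $D(\pi)>L^Cd\sqrt\nu$, then $\pi$ is rejected.*

The smallest accepted point of $\Pi_m$ is thus a lower confidence limit. The largest accepted point plus $m^{-2}$ is an upper limit $\hat p_U$, and on the event of the theorem
$$p\le\hat p_U\le\max\big[(1+\delta)p,\ \sup\{\pi:D(\pi)\le L^Cd\}\big]+m^{-2}.\tag{1}$$
Apart from the resolution and the power of $L$, this is the guarantee that Theorem 1 gives for the upper end of $\mathcal R$.

To show that $\sqrt\nu$ is needed in (c), we assume that learning parity with noise is hard.

*H.* Let $\xi,a_1,a_2,\ldots$ be independent and uniform on $\mathrm{GF}(2)^\kappa$. Let $y_i$ be $\langle\xi,a_i\rangle$, flipped independently with probability $1/4$. For every constant $A$, any sequence of randomized circuits of size $2^{A\sqrt\kappa}$ accepts the pairs $(a_i,y_i)$ and uniformly random pairs with probabilities that differ by $o(1)$.

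This level of hardness is assumed, for example, by Yu and Zhang (2016). The best known algorithm takes time $2^{O(\kappa/\log\kappa)}$ (Blum et al., 2003). We call two sequences of data laws *indistinguishable* if every polynomial-size circuit accepts them with probabilities that differ by $o(1)$.

**Theorem 3.** (Hard populations) *Fix $\rho>0$, $\gamma>1+\rho$ and $0<\varepsilon<1/10$. Let $p=n^{-\rho}$, $m=\lceil n^\gamma\rceil$, $B=(\log n)^2$ and $\delta=1/\log n$. For large $n$ there are a dimension $d\le\nu^\varepsilon$, a law $F$ on $\{0,1\}^d$ and a random $\theta_0$ with the following properties.*

*(a) Every value of $\theta_0$ satisfies C1 and C2, with case proportion $p$ and intercept $\alpha_0=\log p+o(1)$. Moreover $D(\pi)\ge\nu^{1/2-\varepsilon}$ whenever $|\pi/p-1|\ge\delta/2$.*

*(b) With probability at least $1-1/m$, every $(\theta,\pi)\in\mathcal R$ satisfies*
$$|\pi/p-1|+|\alpha-\alpha_0|\le\nu^{-1/2+\varepsilon}.$$

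*(c) For every sequence $\pi\in[n/m,p/2]$ there is $\theta_\pi\in\Theta$ with intercept $\log\pi+o(1)$ and $F\phi_{\theta_\pi}=\pi$. Under H, the data from $(\theta_0,F)$ and from $(\theta_\pi,F)$ are indistinguishable.*

**Corollary.** *Assume H, and generate the data from the random population of Theorem 3.*

*(i) Any polynomial-time lower limit $\hat p_L$ with coverage at least $1-a$ under C1 and C2 satisfies*
$$\mathsf P(\hat p_L\le n/m)\ge1-a-o(1).$$
*With the same probability, any such lower limit for the intercept is at most $\alpha_0-(\gamma-1-\rho)\log n+o(1)$.*

*(ii) Any point of $\Theta\times\Pi$ computed in polynomial time has log-likelihood at most $\Lambda(\theta_0,p)-\nu^{1/2-2\varepsilon}$, with probability tending to one.*

The bound $p\ge n/m$ is known before any data are seen, so the limit in (i) is trivial. Yet for $\rho\ge1$ the likelihood intervals have nearly the root-$n$ length, and $\hat p_U/p\to1$ in probability by (1). Part (ii) covers any iterative algorithm on $\Theta\times\Pi$ with polynomially many restarts and iterations. Both parts hold even if $F$ is known.

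## 4 The hard populations

The population contains a small exposed group, in which the risk is almost one except on a hidden subset. The way the risk levels off outside this subset reveals its absolute size. An algorithm that cannot detect the subset sees a constant risk, which could have any size.

Choose $\tau\in(0,1/2)$ with binary entropy at most $\varepsilon/4$, and put
$$k=\lceil\tfrac12\log_2\nu\rceil,\qquad \ell=\lfloor\tau k\rfloor,\qquad \omega=\nu^{1-\varepsilon/4}/n.$$
Let $\mathbb K=\mathrm{GF}(2^\ell)$, with trace map $\mathrm{Tr}:\mathbb K\to\{0,1\}$. For large $n$ we can pick distinct $\zeta_1,\ldots,\zeta_k\in\mathbb K$. Any $\ell$ of the vectors $v_j=(1,\zeta_j,\ldots,\zeta_j^{\ell-1})$ span $\mathbb K^\ell$.

Call $\xi\in\mathbb K^\ell$ *good* if $\xi\cdot v_j\ne0$ for all $j$. A uniform $\xi$ is good with probability at least $1-k2^{-\ell}\to1$. Draw a good $\xi$ uniformly and, for $z\in\mathbb K^k$, define the bits and their integer sum
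$$b_j(z)=\mathrm{Tr}\{(\xi\cdot v_j)z_j\},\qquad W(z)=\sum_{j=1}^kb_j(z).$$
For uniform $Z\in\mathbb K^k$, the $b_j(Z)$ are independent fair bits.

An exposed subject has $k$ categorical covariates $Z$, uniform on $\mathbb K^k$, and risk
$$\phi(z)=\sigma\{\log4+W(z)\log k\}.$$
Put $\mu=\mathsf E\phi(Z)\ge4/5$, which does not depend on $\xi$. Since $\bar\phi\le k^{-W}/4$,
$$\mathsf E\bar\phi(Z)\le\tfrac14\Big(\frac{1+1/k}2\Big)^k\le\tfrac e4\,2^{-k}.\tag{2}$$
A subject is exposed with probability $w=p\omega/\mu$. Unexposed subjects have $X=0$ and risk $\sigma(\alpha_0)=p(1-\omega)/(1-w)$. The case proportion is then $p$, and a fraction $\omega$ of the cases is exposed.

For an exposed subject, $X$ consists of an exposure indicator and dummy variables for the nonzero levels of each $Z_j$. This is a main-effects logistic model with $\|X\|_1\le k+1$, coefficients of size $O(\log n)$, and
$$d=1+k(2^\ell-1)\le2k\nu^{\varepsilon/8}.$$

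The comparison parameter $\theta_\pi$ gives every exposed subject risk $\pi\mu/p$, and every other subject risk $\pi(1-\omega)/(1-w)$. Its case proportion is $\pi$, and again a fraction $\omega$ of the cases is exposed. Its slope is nonzero, so it is identifiable.

## 5 Concluding remarks

The asymmetry arises because a risk cannot exceed one. The convex pilot is inaccurate only when many cases have risk near one. Such cases directly refute every larger value of $p$, but they refute a smaller value only through the controls or through the shape of the risk function.

These results do not conflict with efficiency theory for a fixed population. They show that no polynomial-time method makes that theory uniform over rare diseases. When $p$ is bounded away from zero, Theorem 2 handles both limits.

Theorems 1, 2, 3(a) and 3(b) are unconditional, while Theorem 3(c) and the Corollary rest on H. The exponent of $\nu$ is sharp, but we do not claim that the powers of $d$ and $L$ are. Algorithm 1 has not been tuned for practical use.

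## Appendix

Write $x\lesssim y$ if $x\le L^Cy$. We repeatedly use that $x\lesssim y+\sqrt{xy}$ implies $x\lesssim y$.

Let $\mathcal H$ contain the following functions, as $\theta,\vartheta,\tilde\theta,\theta^*$ range over $\Theta$ and $s,\pi$ range over $\Pi$:

- $\eta_\theta-\eta$ and $\psi(\eta_\theta)-\psi(\eta)$;
- the functions $u$ and $u^2$ of Steps 2 and 4;
- the two integrands of $R_\vartheta(\theta)$;
- the log-ratios $z_j$ in the proof of Theorem 1.

**Lemma 1.** *With probability at least $1-1/m$, for each of the three samples, with law $G$ and size $N$,*
$$a|\mathbb Gf-Gf|\lesssim\sqrt{d\,aGf^2}+d\qquad(f\in\mathcal H,\ 0<a\le N).$$

*Proof.* The functions are bounded by $CL$ and have $O(d)$ parameters. Every quantity that is inverted, or whose logarithm or root is taken, is at least $e^{-CL}$. The functions are therefore $e^{CL}$-Lipschitz in the maximum norm of the parameters, uniformly in $x$. So $\mathcal H$ has a uniform $1/m$-net of size $e^{CdL}$.

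Bernstein's inequality and a union bound give the claim on the net for $a=N$. Leaving the net changes the left side by at most 2, and $\sqrt{NGf^2}$ by at most 1. Finally, multiply by $a/N$. ∎

The proofs of Theorems 1 and 2 are deterministic on this event. For a statistic that is a sum of terms $\pm a\mathbb Gf$, its *population value* replaces each $\mathbb G$ by $G$, with the integrands held fixed. Its *variance proxy* $V$ is the sum of the terms $aGf^2$. By Lemma 1, the statistic and its population value differ by $\lesssim\sqrt{dV}+d$.

Let $\mathrm{kl}(a,b)=\psi(b)-\psi(a)-\sigma(a)(b-a)$. This is the Kullback–Leibler divergence between the Bernoulli laws with logits $a$ and $b$.

**Lemma 2.** *Let $|a|,|b|\le2L$, $f=\sigma(a)$, $g=\sigma(b)$ and $A=(f+g)(\bar f+\bar g)$. Then*
$$\frac{(f-g)^2}{A}\le A(a-b)^2\lesssim\mathrm{kl}(a,b),\qquad \{\psi(a)-\psi(b)\}^2\le(f+g)(a-b)^2.$$

*Proof.* Let $A^*$ be the maximum of $\sigma'$ between $a$ and $b$. Considering whether this interval contains zero gives $A/16\le A^*\le A$. The first and last inequalities follow from the mean value theorem.

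Next, $\mathrm{kl}(a,b)$ is the integral of $|b-z|\sigma'(z)$ over the interval. Restrict it to a subinterval of length $l=\min(1,|a-b|)$ containing the maximizer. Since $|(\log\sigma')'|\le1$, the integral is at least $A^*l^2/(2e)$, and $l\ge|a-b|/(4L)$. ∎

### Proof of Theorem 1

Consider the probability vector
$$q'=(q_0',q_1',q_2')=(n\bar\phi_\theta/\bar\pi,\ n\phi_\theta/\pi,\ m)/T_{\theta,\pi}.$$
Write $q,T$ for the values at $(\theta_0,p)$, and put $z_j=\log(q_j/q_j')$. Then
$$\Lambda(\theta_0,p)-\Lambda(\theta,\pi)=n\mathbb F_0z_0+n\mathbb F_1z_1+m\mathbb Fz_2.$$
The population value is $K=F[T\sum_jq_jz_j]$, and the variance proxy is $F[T\sum_jq_jz_j^2]$. Since $\sum_jq_je^{-z_j}=1$ and $e^{-z}-1+z\ge z^2/(2+|z|)$, the proxy is $\lesssim K$. The statistic is therefore at least $K/2-t$ when $C_0$ is large.

For $\pi\in\Pi$ we have $m\le T_{\theta,\pi}\le2m$, so $q_2,q_2'\ge1/2$. The map $y\mapsto(y_0/y_2,y_1/y_2)$ is Lipschitz on $\{\|y\|\le1,\ y_2\ge2^{-1/2}\}$. Applying it to $\sqrt q$ and $\sqrt{q'}$ gives
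$$D(\theta,\pi)\le CmF\|\sqrt q-\sqrt{q'}\|^2\le CK.$$
This proves the inequality, and the claims about $\mathcal R$ follow. ∎

### Proof of Theorem 2

**Part (a).** We have $|n/\pi-n/p|\le1$. Replacing $\pi$ by $p$ in the coefficients of the statistics, with the integrands fixed, therefore changes them by $O(L)$. We make this replacement. The bounds below hold for every pilot, and their constants do not depend on $C_0$.

In Step 2, put $U=(n/p)Fu^2$. Since $u\ge0$ and $r\le1/p$, the population value is at most $-U/8$ and the proxy is $O(U)$. The statistic is thus $\lesssim d$.

In Step 4, put $U=nFu^2$. Since $F=pF_1+\bar pF_0$, the contrast has population value zero and proxy $2U$. Its absolute value minus $\delta n\mathbb Fu^2/8$ is at most $-\delta U/8+L^C(\sqrt{dU}+d)\lesssim d$.

In Step 3, the population value of $R_\vartheta(\theta_0)$ is $-K$, where
$$K=\frac npF[\bar g_\vartheta\,\mathrm{kl}(\eta,\lambda_\vartheta)].$$
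By Lemma 2, the proxy is at most
$$\frac{2n}pF\big[\bar g_\vartheta^2(\phi+g_\vartheta)(\eta-\lambda_\vartheta)^2\big]\lesssim K.$$
Hence $R_\vartheta(\theta_0)\lesssim d$ for every $\vartheta$.

Now fix $C_0$ so large that all three bounds are at most $t-1$. Steps 2 and 4 do not reject. At each update in Step 3, convexity shows that the gradient $\nabla$ satisfies
$$\langle\nabla,\vartheta-\theta_0\rangle\ge R_\vartheta(\vartheta)-R_\vartheta(\theta_0)\ge1.$$
As $\|\nabla\|\le\Gamma$, the update lowers $\|\vartheta-\theta_0\|^2$ by at least $\Gamma^{-2}$. The initial value is at most $(d+1)B^2$, so Step 3 does not reject.

**Parts (b) and (c).** Suppose that $\pi$ is accepted and that $\pi\ge(1+\delta)p$ or $\pi\le p/(1+\delta)$. In either case
$$|\pi-p|\ge\tfrac\delta2\max(\pi,p).\tag{3}$$
Take $s\in\Pi_m$ with $0\le p-s\le m^{-2}$, and define
$$S=\frac npF\{\min(\phi,\tilde\phi)>1-\delta/4\},\qquad M=d+\sqrt{dS}.$$
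Markov's inequality gives $S\le2n$. We show that $D(\theta^*,\pi)\lesssim M$ and then bound $S$.

*Consequence of Step 1.* We have $Q_p(\tilde\theta)-Q_p(\theta_0)\le CL$. The population value of this difference is $K=(n/p)F\,\mathrm{kl}(\eta,\eta_{\tilde\theta})$. Its proxy is at most
$$\frac{2n}pF[(\phi+\tilde\phi)(\eta_{\tilde\theta}-\eta)^2]\lesssim S+K,$$
because $(1-\phi)+(1-\tilde\phi)\ge\delta/4$ outside the set defining $S$, and Lemma 2 applies. Thus $K\lesssim d+\sqrt{d(S+K)}$, which gives $K\lesssim M$. The Kullback–Leibler divergence dominates both the squared Hellinger distance and the squared difference, and $h(\tilde\phi/s,\tilde\phi/p)\le1$. Therefore
$$h(\tilde r,r)\lesssim M,\qquad nF(\tilde\phi-\phi)^2\lesssim M.\tag{4}$$

*Consequence of Step 2.* Put $x=(\sqrt{\tilde r}-\pi^{-1/2})_+=u\sqrt{\tilde r}$ and $e=|\sqrt r-\sqrt{\tilde r}|$. Let $E=nFx^2=h(\tilde r,g/\pi)$. Pointwise,
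$$u(\tilde r-1/\pi)\ge x^2,\qquad u(r-\tilde r)\ge-2xe,\qquad u^2/\pi\le x^2,\qquad u^2r\le2x^2+2e^2.$$
The population value in Step 2 is therefore at least $3E/8-2nFe^2$, and the proxy is $O(E+nFe^2)$. As the step did not reject, (4) gives
$$E\lesssim M,\qquad h(g/\pi,r)\lesssim M.\tag{5}$$

*Consequence of Step 3.* Write $\phi^*,\eta^*,g^*,\lambda^*$ for the values at $\theta^*$. Put $\Delta=\eta^*-\lambda^*$ and $K^*=(n/\pi)F[\bar g^*\,\mathrm{kl}(\lambda^*,\eta^*)]$. The population value of $R_{\theta^*}(\theta^*)$ is
$$K^*+\frac n\pi F[\bar g^*(g^*-g)\Delta]+nF[\bar g^*(g/\pi-r)\Delta].$$
The middle term is nonnegative, because $g^*-g=\phi^*-g^*$ has the sign of $\Delta$. By Lemma 2,
$$\frac n\pi F[(\bar g^*)^2(g^*+\phi^*)\Delta^2]\lesssim K^*.$$
Now let $e=|\sqrt r-\sqrt{g/\pi}|$. Then $|r-g/\pi|\le2e\sqrt{g/\pi}+e^2$ and $r\le2g/\pi+2e^2$. Also $g\le2g^*$ and $|\Delta|\le3L$. By (5) and the Cauchy–Schwarz inequality, the last term has absolute value $\lesssim\sqrt{K^*M}+M$, and the proxy is $\lesssim K^*+M$. Since $R_{\theta^*}(\theta^*)\le t$, we obtain $K^*\lesssim M$.

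The midpoint satisfies $\bar\phi^*\le2\bar g^*$. Lemma 2 therefore gives
$$(\sqrt{\phi^*}-\sqrt g)^2\le\frac{18\,\bar g^*(\phi^*-g^*)^2}{(\phi^*+g^*)(\bar\phi^*+\bar g^*)}\lesssim\bar g^*\,\mathrm{kl}(\lambda^*,\eta^*).$$
Together with (5), this yields
$$h(\phi^*/\pi,r)\lesssim M.\tag{6}$$

*Consequence of Step 4.* Let $(f,v)$ be $(\tilde\phi,s)$ or $(\phi^*,\pi)$. Put $u=f-v$, $U=nFu^2$ and $e=|\sqrt f-\sqrt{vr}|$. By (4) and (6), $nFe^2\lesssim vM$. We have
$$Fu-\pi F_1u-\bar\pi F_0u=\frac{p-\pi}{\bar p}F[u(r-1)].$$
Since $|vr-f|\le2e+e^2$ and $|u|\le1$,
$$uv(r-1)=u^2+u(vr-f)\ge u^2/2-3e^2.$$
Divide the contrast in Step 4 by $\max(\pi,p)/v\ge1$. By (3), its population value then has absolute value at least $\frac\delta2(U/2-3nFe^2)$. Its proxy is at most $3U+nF[vru^2]\le5U+2nFe^2$. As the step did not reject,
$$\frac\delta4U\le\frac\delta8U+t+L^C\Big\{nFe^2+d+\sqrt{d(U+nFe^2)}\Big\}.$$
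Hence
$$nF(\tilde\phi-s)^2\lesssim d+pM,\qquad nF(\phi^*-\pi)^2\lesssim M.\tag{7}$$
Using $|\sqrt y-1|\le|y-1|$, followed by (4) and (7), we get
$$h(\bar\phi^*/\bar\pi,\bar\phi/\bar p)\le8nF(\phi^*-\pi)^2+8nF(\phi-p)^2\lesssim M.$$
With (6), this proves $D(\pi)\lesssim M$.

*Bounding $S$.* Suppose that $\pi\ge(1+\delta)p$. On the set defining $S$,
$$\sqrt{\tilde r}-\pi^{-1/2}\ge\frac{\sqrt{1-\delta/4}-\sqrt{1-\delta/2}}{\sqrt p}\ge\frac\delta{8\sqrt p}.$$
By (5), $S\lesssim E\lesssim d+\sqrt{dS}$. Thus $S\lesssim d$ and $M\lesssim d$, which proves (b).

In either case $\tilde\phi-s\ge1/4$ on that set. By (7), $S\lesssim d/p+M$, and so $S\lesssim d/p$. Since also $S\le2n$, we have $M\lesssim d\sqrt\nu$, which proves (c). ∎

### Proof of Theorem 3

We use the populations of Section 4. The stated dimension, parameter bounds, case proportions and intercepts follow from their definitions, since $p,\omega,w\to0$.

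**Parts (a) and (b).** Fix $(\theta,\pi)\in\Theta\times\Pi$ and put
$$\varrho=\pi/p,\qquad e_0=\{D(\theta,\pi)/(n\omega)\}^{1/2},\qquad e_1=e_0+2^{-k}.$$
We claim that, for large $n$,
$$e_0^2\le10^{-3}2^{-k}\quad\Longrightarrow\quad|\varrho-1|\le1000ke_1.\tag{8}$$
On the exposed group let $y(z)=\{\phi_\theta(z)/\varrho\}^{1/2}$. Since $w/p\ge\omega$, we have $\mathsf E\{y(Z)-\sqrt{\phi(Z)}\}^2\le e_0^2$. By (2), $\mathsf E|y(Z)-1|\le e_1$. As $y\le\varrho^{-1/2}$, it follows that $\varrho\le(1-e_1)^{-2}\le1+3e_1$.

Suppose now that $1-\varrho>1000ke_1$. Let $Z^*$ be independent of $Z$ and uniform on $\{W=0\}$, a product set of probability $2^{-k}$ on which $\phi=4/5$. Let $Z^{(j)}$ be $Z$ with its $j$th coordinate replaced by $Z_j^*$. The density of $Z^{(j)}$ relative to the uniform law is at most 2. By two applications of Markov's inequality, some realization satisfies
$$\sum_{j=1}^k\big\{|y(Z^{(j)})-1|+|y(Z)-1|\big\}\le9ke_1,\qquad y(Z^*)\le\sqrt{0.8}+\sqrt{0.003}<0.95.$$
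We have $\eta_\theta=G(y)$, where $G(y)=\sigma^{-1}(\varrho y^2)$. For $|y-1|\le9ke_1<0.009(1-\varrho)$,
$$0<G'(y)=\frac2{y(1-\varrho y^2)}\le\frac8{1-\varrho}.$$
Because the model has only main effects,
$$\eta_\theta(Z^*)=\sum_{j=1}^k\eta_\theta(Z^{(j)})-(k-1)\eta_\theta(Z).$$
Therefore $|\eta_\theta(Z^*)-G(1)|\le72ke_1/(1-\varrho)\le0.072$. Since $\sigma(G(1))=\varrho$ and $\log\sigma$ is 1-Lipschitz, $y(Z^*)\ge e^{-0.036}>0.96$. This contradiction proves (8).

Under the hypothesis of (8), $ke_1=o(\delta)$. So $|\varrho-1|\ge\delta/2$ forces
$$D(\theta,\pi)>10^{-3}2^{-k}n\omega\ge\nu^{1/2-\varepsilon},$$
which proves (a).

On the event of Theorem 1, every point of $\mathcal R$ has $D(\theta,\pi)\le2t/c\le\nu^{\varepsilon/4}$. Then (8) gives $|\varrho-1|=O(k\nu^{-1/2+\varepsilon/4})$. The atom $X=0$ contributes
$$n(1-\omega)\Big[\Big\{\frac{\sigma(\alpha)}{\varrho\,\sigma(\alpha_0)}\Big\}^{1/2}-1\Big]^2$$
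to the first term of $D(\theta,\pi)$. Hence $\sigma(\alpha)/\sigma(\alpha_0)=1+O(k\nu^{-1/2+\varepsilon/4})$. Since $\sigma(\alpha_0)\to0$, the same error bound holds for $|\alpha-\alpha_0|$. This proves (b).

**Part (c).** We turn the pairs in H into a data set. The unlabeled sample has law $F$ in both populations and can be drawn directly. We set all controls to $X=0$. In either population this costs total variation at most $2nw\le3\nu^{-\varepsilon/4}$. Each case is exposed with probability $\omega$, so it remains to generate $Z$ for the exposed cases. Its density relative to the uniform law is $f=\phi/\mu$ under $\theta_0$, and 1 under $\theta_\pi$.

*Expansion in parities.* For $J\subseteq\{1,\ldots,k\}$, put
$$\chi_J(z)=\prod_{j\in J}(-1)^{b_j(z)}=(-1)^{\mathrm{Tr}(\xi\cdot\sum_{j\in J}z_jv_j)}.$$
These functions are orthonormal, and $f=1+\sum_{J\ne\emptyset}c_J\chi_J$ with coefficients that do not depend on the good $\xi$. Now
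$$\bar\phi=\sum_{i\ge1}(-1)^{i-1}4^{-i}\prod_{j=1}^k\Big\{\frac{1+k^{-i}}2+\frac{1-k^{-i}}2(-1)^{b_j}\Big\},$$
and each product has nonnegative coefficients summing to one. With (2) and $\mu\ge4/5$, this gives
$$\sum_{J\ne\emptyset}|c_J|\le\frac5{12},\qquad |c_J|\le\frac{\mathsf E\bar\phi(Z)}\mu\le2^{-k}.$$

*Removing the short parities.* Let $f^\dagger=1+\sum_{|J|\ge\ell}c_J\chi_J$, which is a density. By the choice of $\tau$, at most $2^{k\varepsilon/4}$ sets have $|J|<\ell$. Since $f\ge4/5$,
$$\mathsf E\{(f^\dagger-f)^2/f\}\le\tfrac54\,2^{k\varepsilon/4}4^{-k}.$$
The divergence between the case samples based on $f^\dagger$ and on $f$ is at most $n\omega$ times this quantity, which is $O(\nu^{-\varepsilon/8})$. By Pinsker's inequality, it suffices to generate $f^\dagger$.

*Generating the long parities.* Apply H with $\kappa=\ell^2$, identifying $\mathrm{GF}(2)^\kappa$ with $\mathbb K^\ell$. The trace form is nondegenerate, so the secret parity is $a\mapsto\mathrm{Tr}(\xi\cdot a)$ for a uniform $\xi\in\mathbb K^\ell$. Conditioning on $\xi$ being good costs $o(1)$.

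For each exposed case, choose a set $J$ with $|J|\ge\ell$ with probability $2|c_J|$. With the remaining probability, output a uniform $z$. If $J$ is chosen, read $n$ fresh pairs and keep the first $(a,y)$ with $(-1)^y=\mathrm{sgn}(c_J)$. The labels are fair bits, so this fails with probability $2^{-n}$. The retained $a$ has density
$$1+\tfrac12\mathrm{sgn}(c_J)(-1)^{\mathrm{Tr}(\xi\cdot a)}.$$
Output a uniform solution $z\in\mathbb K^k$ of $\sum_{j\in J}z_jv_j=a$. This linear map is onto because $|J|\ge\ell$, so $z$ has density $1+\frac12\mathrm{sgn}(c_J)\chi_J$. Averaging over $J$ gives $f^\dagger$. If the input pairs are uniformly random, the output is uniform instead.

Up to total variation $o(1)$, the procedure thus maps noisy parities to data from $(\theta_0,F)$, and random pairs to data from $(\theta_\pi,F)$. It does not use $\xi$, and rounding its sampling probabilities to $n$ bits makes it a circuit of size polynomial in $n$. Since $\sqrt\kappa=\ell$ is of order $\log n$, every such polynomial is $2^{O(\sqrt\kappa)}$. A polynomial-size distinguisher with advantage bounded away from zero for infinitely many $n$ would therefore contradict H. ∎

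### Proof of the Corollary

For (i), take $\pi=n/m$. Under $(\theta_\pi,F)$, the event $\{\hat p_L\le n/m\}$ has probability at least $1-a$. It is decidable in polynomial time, so Theorem 3(c) transfers the bound. The same argument applies to the intercept, which is $\log(n/m)+o(1)$ under $\theta_\pi$.

For (ii), take $\pi=p/2$ and let $(\theta',\pi')$ be the computed point. Under $(\theta_\pi,F)$, Theorem 1 gives $\Lambda(\theta',\pi')-\Lambda(\theta_\pi,\pi)\le t$ with probability tending to one. This difference can be evaluated to within 1 in polynomial time. Hence it is at most $t+2$ with probability tending to one under $(\theta_0,F)$ as well. There, Theorems 1 and 3(a) give
$$\Lambda(\theta_\pi,\pi)\le\Lambda(\theta_0,p)-c\nu^{1/2-\varepsilon}+t.$$
The claim follows because $t\le\nu^{2\varepsilon}$ for large $n$. ∎
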